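# A Near-Linear Time Approximation Scheme for the Highway Pricing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the highway pricing problem, non-negative tolls are set on the $m$ segments of a path of unlimited capacity, so as to maximize the revenue from $n$ customers who each request a sub-path. Grigoriev, van Loon and Uetz approximated the optimum within a factor of about $1+\ln\alpha$, where $\alpha$ is the inhomogeneity of the valuations. Grandoni and Rothvoß later found a PTAS, in which the degree of the polynomial grows with the accuracy. We give a deterministic $(1+\varepsilon)$-approximation for all instances with computation time $O(m)+2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}\,n\log^{O(1)}n$, where the exponent of $\log n$ is an absolute constant. The dependence on $\varepsilon$ is nearly optimal. Under Gap-ETH, time $2^{o(1/\varepsilon)}(n+m)^{O(1)}$ is impossible, even for monotone valuations with $\alpha$ arbitrarily close to 1. For arbitrary bundles, in contrast, there is no PTAS under any fixed bound $1+\eta>1$ on $\alpha$, unless P = NP.

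**Keywords:** Highway pricing problem, efficient approximation scheme, near-linear time, exponential time hypothesis.

## 1 Introduction

We study the *highway pricing problem* of Guruswami et al. [16]. The owner of a road of unlimited capacity posts a toll for each of its segments. A driver uses the road if the tolls along her trip do not exceed her valuation, and the owner, who knows all trips and valuations, wants to collect as much as possible.

Let $I=\{1,\dots,m\}$ be the consecutive segments and $J=\{1,\dots,n\}$, $n\ge2$, the customers. Customer $j$ requests a non-empty sub-path $I_j\subseteq I$, given by its endpoints, and has a positive integer valuation $v_j$. For a price vector $p\in\mathbb R_{\ge0}^m$ and $X\subseteq I$, write $p(X)=\sum_{i\in X}p_i$. Customer $j$ is a *winner* if $p(I_j)\le v_j$, and the revenue $R(p)$ is the sum of $p(I_j)$ over the winners.

**Definition 1.** *The highway pricing problem is to find a price vector $p\ge0$ that maximizes $R(p)$. We denote the maximum by $\Pi$, and call $p$ a $\rho$-approximation if $R(p)\ge\Pi/\rho$.*

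Computation times count arithmetic operations and comparisons, and $\log$ is the binary logarithm.

### 1.1 Related Work

Guruswami et al. [16] gave an $O(\log n+\log m)$-approximation. Balcan and Blum [3] improved the ratio to $O(\log m)$, and Gamzu and Segev [12] to $O(\log m/\log\log m)$. Briest and Krysta [4] proved weak NP-hardness, and Elbassioni, Raman, Ray and Sitters [9] proved strong NP-hardness. Grigoriev, van Loon and Uetz [15] analyzed the problem in terms of the inhomogeneity $\alpha$, defined below. Their main algorithmic result is a $(1+\ln\alpha+\varepsilon)$-approximation, which also applies to arbitrary bundles. They further showed that weak NP-hardness persists for monotone valuations with $\alpha$ arbitrarily close to 1.

After the quasi-PTAS of Elbassioni, Sitters and Zhang [10], Grandoni and Rothvoß [13] obtained a PTAS, and Grandoni and Wiese [14] obtained one for limited capacities. To our knowledge, [13] is the best published result for our problem. Its dynamic program enumerates the partitions of a sub-path into a number of pieces that grows with $1/\varepsilon$, so the degree of its running time depends on $\varepsilon$.

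### 1.2 Motivation & Results

A PTAS together with strong NP-hardness leaves open how much time a given accuracy costs. We determine this cost almost exactly, and find that it hardly depends on the following parameter from [15].

**Definition 2 (Inhomogeneity).** *With $\bar v_j=v_j/|I_j|$ the average valuation of customer $j$, the inhomogeneity of an instance is $\alpha=\max_j\bar v_j/\min_j\bar v_j$.*

Our first result is a lower bound. Under the Gap Exponential Time Hypothesis (Gap-ETH), no $(1+\varepsilon)$-approximation runs in time $2^{o(1/\varepsilon)}(n+m)^{O(1)}$. This holds on the nearly homogeneous, monotone instances of [15], for which we also upgrade weak NP-hardness to strong NP-hardness (Theorem 1).

Our second and main result is a deterministic $(1+\varepsilon)$-approximation with computation time
$$O(m)+2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}\,n\log^{O(1)}n$$
for arbitrary valuations (Theorem 2). The time is near-linear in the size of the instance, and the exponent meets the lower bound up to a factor $\log^2(2/\varepsilon)$. In particular, polynomial time suffices for relative error $(\log\log n)^2/\log n$, while error $o(1/\log n)$ in polynomial time would refute Gap-ETH.

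Finally, we show that the path structure is needed. For bundles of size two and $\alpha\le1+\eta$, with fixed $\eta\in(0,1]$, it is NP-hard to achieve a ratio $1+c\eta$, where $c>0$ is an absolute constant (Theorem 3).

Several ingredients come from earlier work. Classifying customers by a common segment is due to Balcan and Blum [3], and our rounding of endpoints resembles linear grouping in bin packing [11]. Describing prices by step functions goes back to [10]. Dissecting the highway at random according to the unknown optimal prices is the idea of [13], inspired by Arora [2]. Our blocks are an interval version of the tree-partitions of Ding and Oporowski [5], with levels shifted as in Dvořák and Sereni [8]. The reductions use Karp's digraph for feedback arc set [18] and the link between acyclic subgraphs and pricing found by Khandekar et al. [19].

## 2 Complexity of approximating the highway problem

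We recall three statements about 3-CNF formulas. For a constant $\gamma>0$, call a formula with $s$ clauses *$\gamma$-far* if every assignment violates at least $\gamma s$ clauses.

- ETH implies that satisfiability cannot be decided in time $2^{o(s)}$ [17].
- Gap-ETH [7, 20] asserts that, for some constants $\beta,\gamma>0$, satisfiable formulas cannot be distinguished from $\gamma$-far ones in time $O(2^{\beta s})$.
- By Dinur's quasi-linear PCP theorem [6], there are a constant $\gamma>0$ and a polynomial reduction that maps a formula with $s_0$ clauses to one with at most $s_0\log^{O(1)}s_0$ clauses. The new formula is satisfiable if the old one is, and $\gamma$-far otherwise.

**Theorem 1.** *Fix $\eta>0$. The highway problem is strongly NP-hard on the instances satisfying the following conditions:*

1. *$\alpha\le1+\eta$;*
2. *$v_j\le v_k$ whenever $I_j\subseteq I_k$;*
3. *$\bar v_j\ge\bar v_k$ whenever $I_j\subseteq I_k$.*

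*On these instances, no algorithm finds a $(1+\varepsilon)$-approximation in time $2^{o(1/\varepsilon)}(n+m)^{O(1)}$ unless Gap-ETH fails. None does so in time $2^{O(\varepsilon^{-\beta})}(n+m)^{O(1)}$, for a constant $\beta<1$, unless ETH fails.*

*Proof.* Take a formula with $s$ clauses, each with three literal occurrences, that is either satisfiable or $\gamma$-far. Let $G$ be the graph on its $N=3s$ occurrences in which two occurrences are adjacent if they share a clause or are complementary. The independence number of $G$ equals the largest number of clauses that can be satisfied together. Hence the vertex cover number $\tau$ is $2s$ in the first case, and at least $2s+\gamma s$ in the second.

Form a digraph with nodes $u',u''$ and an arc $(u',u'')$ for each vertex $u$, and with arcs $(u'',w')$ and $(w'',u')$ for each edge $\{u,w\}$. It has at most $N^2$ arcs. Number its nodes $1,\dots,2N$. We need two facts, valid for any graph $G$.

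(A) *For every vertex cover $S$ there are heights $h(i)\in\{0,1,2,3\}$ that increase strictly along all but $|S|$ arcs.*

Indeed, let $(h(u'),h(u''))$ be $(3,0)$ for $u\in S$ and $(1,2)$ otherwise. Only the arcs $(u',u'')$ with $u\in S$ fail.

(B) *Given reals $x_i,y_i$, call node $i$ cheap if $x_i+y_i\le-1$, and call arc $(i,k)$ lost if $x_i+y_k>-1$. Then we can find a vertex cover whose size is at most the number of cheap nodes plus the number of lost arcs.*

Indeed, an edge $\{u,w\}$ gives the cycle $u'u''w'w''$. The sum of $x_i+y_k$ over its arcs equals the sum of $x_i+y_i$ over its nodes, so the cycle has a lost arc or a cheap node. Take the vertices that own a cheap node or the tail of a lost arc.

We now create the highway. Fix an integer $\kappa\ge\max\{16,4/\eta,9/\gamma\}$ and let $L=\kappa N$. There is a *core* of $L$ segments, with $2N$ further segments on either side. Path $Q(i,k)$ consists of the core, the $i$ segments to its left and the $k$ segments to its right. Let $b(i,k)=5L+3(i+k)$. The customers are as follows.

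- For each node $i$, there are $5L$ customers for $Q(i,i)$, with valuation $b(i,i)$.
- For each arc $(i,k)$, there is one customer for $Q(i,k)$, with valuation $b(i,k)-1$.

All valuations lie in $[5L,5L+12N]$. All average valuations lie between $5\kappa/(\kappa+4)\ge4$ and $5$, which gives condition 1. Customers with equal paths have equal valuations. If one requested path extends another by $t\ge1$ segments, its valuation is larger by an amount in $[3t-1,3t+1]\subseteq[0,4t]$. As all averages are at least 4, conditions 2 and 3 follow.

Let $V$ be the sum of all valuations. We claim that
$$5L\tau\le V-\Pi\le5L\tau+14N^2 .$$

For the upper bound, take the heights from (A) for a minimum cover, and put $h(0)=0$. Give the core a total price of $5L$. Counting outwards, price the $i$-th left segment at $3+h(i)-h(i-1)$ and the $k$-th right segment at $3-h(k)+h(k-1)$. These prices are non-negative, and $Q(i,k)$ costs $b(i,k)+h(i)-h(k)$. Node customers pay their full valuation. All but $\tau$ arc customers pay at least their valuation minus 2. Thus $V-\Pi\le\tau(5L+12N)+2N^2$, and $\tau\le N$.

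For the lower bound, observe that any price vector satisfies $p(Q(i,k))-b(i,k)=x_i+y_k$ for suitable reals $x_i,y_k$. At a cheap node, $5L$ customers each pay at least 1 less than their valuation. The customer of a lost arc pays nothing. By (B), $V-R(p)\ge5L\tau$, and the claim follows.

Put $T=V-10Ls-14N^2$. If the formula is satisfiable, then $\Pi\ge T$. If it is $\gamma$-far, then $\Pi\le T+14N^2-\frac53\gamma\kappa N^2\le T-N^2$. The size of the instance and all its numbers are polynomial in $s$, so the PCP theorem gives strong NP-hardness.

Moreover, $V\le cN^3$ with $c=(10\kappa+1)(5\kappa+12)$. For $\varepsilon=1/(2cN)$, a $(1+\varepsilon)$-approximation is within $N^2/2$ of $\Pi$ and therefore distinguishes the two cases. Since $1/\varepsilon=O(s)$, the bound under Gap-ETH follows. The bound under ETH follows by first applying Dinur's reduction. $\square$

## 3 $(1+\varepsilon)$-approximation in near-linear time

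The algorithm has three steps. First, we extend the customers' paths slightly, so that few distinct paths pass through any segment. Second, we compute a family of sub-paths, called cells, along which the highway can be dissected well for any given prices. Third, a dynamic program finds a good dissection together with the prices. Its states do not record the positions at which prices accumulate. They only record coarse price estimates for the few paths that enter a cell.

Let $\varepsilon\in(0,1]$, $r=\lceil82/\varepsilon\rceil$ and $\theta=1/r$. Merging consecutive segments that no customer's endpoint separates, we may assume $m\le2n$. Scale the valuations so that the largest is $U=nmr^2$. Then $\Pi\ge U$, since we can charge $U$ on a single segment. Put $\Lambda=\lceil\log(mU)\rceil=O(\log(nr))$.

The endpoints of the segments are numbered $0,\dots,m$. We write $[a,b]$ for the sub-path $\{a+1,\dots,b\}$, and call a point $x$ *interior* to it if $a<x<b$.

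### Extending the paths

We partition $J$ recursively, starting with $d=\lceil\log(n+1)\rceil\le\Lambda$. Given a non-empty set of fewer than $2^d$ customers, choose a *pivot* segment such that at most half of their paths lie entirely to its left and at most half entirely to its right. A median of their last segments will do. The customers who request the pivot form a *class of rank $d$*. Recurse on the left and the right set with $d-1$.

There are at most $2n/2^d$ classes of rank $d$, and different classes of the same rank use disjoint sets of segments. Let $V_C$ be the total valuation of class $C$. Then
$$\sum_{C\text{ of rank }d}V_C\le d\,\Pi.\tag{1}$$
To see this, let $\pi_C$ be the best revenue obtainable from $C$ by pricing only its pivot. The $i$-th largest valuation in $C$ is at most $\pi_C/i$, so $V_C\le\pi_C\sum_{i<2^d}1/i\le d\pi_C$. By disjointness, the revenues $\pi_C$ of one rank can be earned simultaneously.

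Let $k_d=8r^3d^4$. Sort a class $C$ of rank $d$ by increasing right endpoint and cut it into consecutive *groups*, closing a group as soon as its total valuation reaches $V_C/k_d$. There are at most $k_d$ groups. In each group, the members other than the last have total valuation below $V_C/k_d$. Move the right endpoints of all members to that of the last member. Treat the left endpoints symmetrically, with a separate grouping.

This replaces $I_j$ by a path $I'_j\supseteq I_j$ that stays within the segments used by the class. Let $R'(p)$ be the revenue when every customer $j$ requests $I'_j$. We call the distinct paths $I'_j$ *routes*, and give each route the rank of a class that produces it. A class of rank $d$ produces at most $k_d^2$ routes. Hence:

- there are at most $2nk_d^2/2^d$ routes of rank $d$;
- every segment lies on at most $D_d=dk_d^2$ routes of rank at most $d$.

To estimate the effect of the extension, fix any price vector $p$ and a class $C$ of rank $d$ with pivot $c$. Put $z=V_C/(4rd^32^d)$, and $f(x)=z+p([c-1,x])$ for $x\ge c$. Call a group whose first and last members have original right endpoints $b$ and $b'$ *steep* if
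$$f(b)\le z+V_C\quad\text{and}\quad f(b')>(1+\theta)f(b).$$
As $f$ is non-decreasing and at least $z$, the number $g$ of steep groups satisfies $(1+\theta)^{g-1}\le1+V_C/z\le8rd^32^d$. Since $(1+\theta)^r\ge2$, we get $g\le1+r(\log r+4d)\le r^2d$. Define steep groups of left endpoints symmetrically.

Call $j\in C$ *exceptional* if $p(I'_j)\le z$, or if $j$ belongs to a steep group and is not its last member. The sum of $\min\{v_j,p(I'_j)\}$ over the exceptional members of $C$ is at most
$$2^dz+2r^2d\,\frac{V_C}{k_d}=\frac{\theta V_C}{2d^3}.$$
By (1), the sum over all classes is at most $\sum_d\theta\Pi/(2d^2)\le\theta\Pi$.

Now let $j$ be a non-exceptional customer with $p(I_j)\le v_j$, and let $b,b'$ be as above for her group. Then $f(b)\le z+p(I_j)\le z+V_C$. Either her right endpoint has not moved, or her group is not steep. In both cases the extension to the right costs at most $\theta f(b)\le\theta(z+p(I_j))\le2\theta p(I'_j)$. The same holds on the left. This proves the first lemma.

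**Lemma 1.** *For every price vector $p$ there is a set $E(p)\subseteq J$ with $\sum_{j\in E(p)}\min\{v_j,p(I'_j)\}\le\theta\Pi$, such that $p(I_j)\ge(1-4\theta)p(I'_j)$ for every $j\notin E(p)$ with $p(I_j)\le v_j$.*

A customer who can afford $I'_j$ can afford $I_j$, so Lemma 1 gives
$$R(p)\ge(1-4\theta)\,(R'(p)-\theta\Pi)\qquad\text{for all }p.\tag{2}$$

For the opposite direction, take an optimal vector $p^*$. We may assume $p_i^*\le U$, because no winner uses a more expensive segment. Define
$$q_i=1+\lfloor(1-15\theta)p_i^*\rfloor\in\{1,\dots,U\}.$$
Let $W_0$ consist of the winners under $p^*$ with $v_j\ge mr$. The other winners pay at most $nmr=\theta U\le\theta\Pi$ in total. For $j\in W_0$ we have
$$(1-15\theta)p^*(I_j)\le q(I_j)\le m+(1-15\theta)v_j\le(1-14\theta)v_j .$$
Put $W=W_0\setminus E(q)$. By Lemma 1, the sum of $q(I_j)$ over $W$ is at least $(1-15\theta)(1-\theta)\Pi-\theta\Pi$, and every $j\in W$ satisfies $q(I'_j)\le(1-14\theta)v_j/(1-4\theta)$. As $(1+10\theta)(1-14\theta)\le1-4\theta$, we obtain the following.

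**Lemma 2.** *There are $q\in\{1,\dots,U\}^m$ and $W\subseteq J$ such that $(1+10\theta)q(I'_j)\le v_j$ for all $j\in W$, and $\sum_{j\in W}q(I'_j)\ge(1-17\theta)\Pi$.*

The vector $q$ is used only in the analysis. We fix it from now on and write $P(x)=q([0,x])$.

### Cells and dissections

We partition the highway into *blocks* on successive levels. For $t\le0$, the only block of level $t$ is $[0,m]$. For $t\ge0$, level $t+1$ arises from level $t$ as follows. Single segments are kept. Every other block $B=[a,b]$ is cut at $\lfloor(a+b)/2\rfloor$, and at every interior point that is an endpoint of a route whose other endpoint is not interior to $B$. From level $\Lambda$ on, all blocks are single segments.

The *rank* of a block is the largest rank of a route with an endpoint interior to it, or 1 if there is no such route. Sub-blocks never have a larger rank. A route that causes a cut in $B$ contains the first or last segment of $B$. So a block of rank $d$ is cut into at most $2D_d+2$ pieces.

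For a route $Z$, let $t_Z$ be the least level $t\ge0$ on which $Z$ is a union of blocks. Then
$$Z\text{ is contained in a block of level }t_Z-2.\tag{3}$$
This is clear for $t_Z\le2$. Otherwise, some endpoint $x$ of $Z$ is interior to a block of level $t_Z-1$. Thus $x$ is interior to a block $B$ of level $t_Z-2$, and $B$ was not cut at $x$. Hence the other endpoint of $Z$ is interior to $B$ too.

Let $B$ be a block of level $t$, where $-r<t\le\Lambda$. Its *parts* are the blocks of level $t+r$ inside it. A *cell* of $B$ is a non-empty union of consecutive parts. A *split* is a partition $X=X_1\cup X_2$ of a cell of $B$ into a left and a right cell of $B$.

A *dissection* is a binary tree of cells whose root is $[0,m]$, whose leaves are the single segments, and in which every inner node forms a split with its children. The *home* of a route is the smallest node containing it.

We construct a random dissection adapted to $q$. Choose $\sigma$ uniformly from $\{0,\dots,r-1\}$. In stage $i=0,1,\dots$, each block $B$ of level $ir-\sigma<\Lambda$ is dissected into its parts by the following procedure, started with $X=B$.

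> If $X=[a,b]$ is a single part, stop. Otherwise draw $\xi$ uniformly from the middle third of the real interval $[P(a),P(b)]$. Let $M$ be the part whose image under $P$ contains $\xi$; it is unique with probability 1. Write $X=X^-\cup M\cup X^+$ from left to right. Split off $X^+$ and then $X^-$, skipping empty sets, and recurse on those of $X^-,X^+$ that are non-empty.

Both $q(X^-)$ and $q(X^+)$ are at most $\frac23q(X)$. A cell that is split has price between $2$ and $2^\Lambda$, so the procedure makes at most $2\Lambda$ nested draws in one stage. There are at most $\Lambda$ stages, and each draw adds at most 2 to the depth. The height of the dissection is therefore at most $H=4\Lambda^2$.

Fix a route $Z\ne[0,m]$, so that $t_Z\ge1$. With probability $1-\theta$ we have $t_Z-1\not\equiv-\sigma\pmod r$. In that case some $i\ge0$ satisfies $ir-\sigma\le t_Z-2$ and $t_Z\le(i+1)r-\sigma$. By (3), $Z$ is then a union of parts of a single block $B$ of stage $i$.

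Call a draw in this stage *risky* if it is made in a cell $X\supseteq Z$ with $q(X)>rq(Z)$. Given the earlier draws, it hits the image of $Z$ with probability at most $3q(Z)/q(X)$. The cells concerned are nested, and their prices decrease by a factor of at most $\frac23$ each time. In every outcome, these conditional probabilities thus sum to at most $3\theta\sum_{t\ge0}(2/3)^t=9\theta$. So the probability that some risky draw hits is at most $9\theta$.

If a risky draw misses, then $Z$ lies in $X^-$ or in $X^+$. A cell $X\supseteq Z$ with $q(X)>rq(Z)$ is never a single part, since it would then equal $Z$. Hence, if all risky draws miss, we reach a node that contains $Z$ and has price at most $rq(Z)$. The route $[0,m]$, if present, is its own home. We have shown the following.

**Lemma 3.** *There is a random dissection of height at most $H$ in which, for each route $Z$, the home $X$ of $Z$ satisfies $q(X)\le r\,q(Z)$ with probability at least $1-10\theta$.*

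### The dynamic program

The *traces* of a cell $X$ are $X$ itself and the sets $Z\cap X$, where $Z$ is a route containing the first or last segment of $X$. They form two chains under inclusion, one of prefixes and one of suffixes, which share only $X$. Let $X=X_1\cup X_2$ be a split, and let $Y$ be a trace of $X$, or a route inside $X$ that meets both $X_1$ and $X_2$. Then each $Y\cap X_i$ is empty or a trace of $X_i$.

Put
$$K=(r+1)(\lceil\log r\rceil+2)+2,\qquad\delta=\frac{\theta}{2H+2},$$
so that $(1+\delta)^{H+1}\le1+\theta$. Let $\Gamma$ consist of $0$ and the integer powers of $1+\delta$ in $[\frac12,2mU]$. Then $|\Gamma|=O(r\Lambda^3)$.

A function on a chain is a *staircase* if it changes value at most $K$ times along the chain and, for some $g_0,g_1,g_2\in\Gamma$, all its values lie in
$$\{0,g_0\}\cup\{g_1+ig_2: i=0,\dots,r^2\}.$$
A *profile* of $X$ is a pair $(\ell,u)$ of functions on the traces of $X$, each of which is a staircase on both chains. They serve as lower and upper bounds on prices. We set $\ell(\emptyset)=u(\emptyset)=0$.

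Let $\nu(Z,y)$ be the number of customers with $I'_j=Z$ and $v_j\ge y$. We compute a value $F(X,\ell,u)$ for every cell and profile, in order of increasing $|X|$. For a single segment $X$, let
$$F(X,\ell,u)=\ell(X)\,\nu(X,u(X))$$
if $\ell(X)\le u(X)$, and $F(X,\ell,u)=-\infty$ otherwise.

For a longer cell, consider all splits $X=X_1\cup X_2$, from any block, and all profiles $(\ell_i,u_i)$ of $X_i$, $i=1,2$. Write $\ell_{12}(Y)=\ell_1(Y\cap X_1)+\ell_2(Y\cap X_2)$, and define $u_{12}$ likewise. The choice is *consistent* with $(\ell,u)$ if
$$\ell(Y)\le\ell_{12}(Y)\quad\text{and}\quad u_{12}(Y)\le u(Y)\qquad\text{for every trace }Y\text{ of }X.$$
Then $F(X,\ell,u)$ is the maximum, over the consistent choices, of
$$F(X_1,\ell_1,u_1)+F(X_2,\ell_2,u_2)+\sum_Z\ell_{12}(Z)\,\nu(Z,u_{12}(Z)),$$
where $Z$ ranges over the routes inside $X$ that meet both $X_1$ and $X_2$. An empty maximum is $-\infty$.

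Let $F^*$ be the largest value for $X=[0,m]$. The algorithm traces back the choices that attain $F^*$, and assigns the price $\ell(X)$ to each single segment $X$ reached with profile $(\ell,u)$.

By induction on $|X|$, the prices obtained in this way from a finite value $F(X,\ell,u)$ have two properties. They satisfy $\ell(Y)\le p(Y)\le u(Y)$ for all traces $Y$, and they earn at least $F(X,\ell,u)$ from the routes inside $X$. In the induction step, consistency gives the first property. For the second, note that $\ell_{12}(Z)\le p(Z)\le u_{12}(Z)$. So every customer counted in $\nu(Z,u_{12}(Z))$ can afford $Z$ and pays at least $\ell_{12}(Z)$. This gives the next lemma.

**Lemma 4.** *The computed price vector $p$ satisfies $R'(p)\ge F^*$.*

To bound $F^*$ from below, we equip the nodes of any dissection of height at most $H$ with consistent profiles that approximate $q$.

Let $X=[a,b]$ be a node and $w=q(X)$. For an integer $y$ with $P(a)\le y\le P(b)$, put $\mu(y)=\max\{y-P(a),\theta w\}$. Call $y$ a *mark* of $X$ if $y\in\{P(a),P(b)\}$, or if $y$ is divisible by some $2^k\ge\theta\mu(y)$ with integer $k\ge0$. Marks have three properties.

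(a) *There are at most $K$ marks.* For a mark other than the two ends, take the least admissible $k$. Either $k=0$ or $\theta^2w\le2^k<2\theta w$, which leaves at most $\lceil\log r\rceil+2$ values of $k$. For each of them, $0\le y-P(a)\le r2^k$ leaves at most $r+1$ multiples of $2^k$.

(b) *The nearest marks weakly below and weakly above $y$ are within distance $4\theta\mu(y)$ of $y$.* If $\theta\mu(y)\le1$, then $y$ is a mark. Otherwise choose $2^k\in[2\theta\mu(y),4\theta\mu(y))$, and round $y$ up or down to a multiple $y'$ of $2^k$. If $y'$ lies between $P(a)$ and $P(b)$, then $\mu(y')\le2\mu(y)$, so $y'$ is a mark. If it does not, the corresponding end is a closer mark.

(c) *Every mark of $X$ is a mark of one of its children.* The ends of $X$ are ends of its children, and $\mu(y)$ does not increase on passing to a child whose range contains $y$.

For a prefix $Y=[a,x]$, define $q^-_X(Y)$ and $q^+_X(Y)$ by rounding $P(x)$ down and up to a mark, respectively, and subtracting $P(a)$. For suffixes, use the same construction on the reversed highway. Both constructions give $q_X^\pm(X)=w$ and $q_X^\pm(\emptyset)=0$. By (b), every trace $Y$ satisfies
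$$|q_X^\pm(Y)-q(Y)|\le4\theta\max\{q(Y),\theta q(X)\}.\tag{4}$$

If $X$ has children $X_1,X_2$, then also
$$q_X^-(Y)\le\sum_{i=1}^2q^-_{X_i}(Y\cap X_i),\qquad q_X^+(Y)\ge\sum_{i=1}^2q^+_{X_i}(Y\cap X_i).\tag{5}$$
Indeed, for a prefix $[a,x]$ the sums are obtained by rounding $P(x)$ to the union of the children's marks and subtracting $P(a)$. By (c), this union contains the marks of $X$. Suffixes are symmetric.

It remains to turn $q_X^\pm$ into staircases. Let $s\ge1$ be the least power of two with $s\ge\theta^2w$, and let $\phi\in\{0,\dots,s-1\}$ be such that $s$ divides $P(a)+\phi$. All marks other than the ends are multiples of $s$. So the value of $q^\pm_X$ on a prefix is $0$ or $w$ if the mark used is an end, and otherwise it is $\phi+is$ with $0\le i\le r^2$. Here $w,\phi,s$ are integers in $[0,mU]$.

Let $h$ be the height of node $X$, where leaves have height 0. We define the profile as follows.

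- To obtain $u_X$ from $q_X^+$, round each of $w,\phi,s$ up to a power of $1+\delta$ and multiply it by $(1+\delta)^h$.
- To obtain $\ell_X$ from $q_X^-$, round each of them down to a power of $1+\delta$ and divide it by $(1+\delta)^h$.

Zero stays zero, and suffixes are treated symmetrically. The modified numbers belong to $\Gamma$. The mark used is monotone along each chain, so by (a) the pair $(\ell_X,u_X)$ is a profile. It satisfies
$$(1+\delta)^{-h-1}q^-_X\le\ell_X\le(1+\delta)^{-h}q_X^-,\qquad(1+\delta)^hq_X^+\le u_X\le(1+\delta)^{h+1}q_X^+.\tag{6}$$

The children of $X$ have height at most $h-1$. Hence (5) and (6) give, on every trace of $X$,
$$u_{12}\le(1+\delta)^hq_X^+\le u_X\quad\text{and}\quad\ell_{12}\ge(1+\delta)^{-h}q_X^-\ge\ell_X .$$
At a leaf, $\ell_X(X)\le w\le u_X(X)$. The profiles therefore form a feasible solution of the dynamic program. In this solution each route contributes a non-negative term at its home.

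Suppose that the home $X$ of route $Z$ satisfies $q(X)\le rq(Z)$. If $X$ is an inner node, the error in (4) is at most $4\theta q(Z)$ for each of the two traces $Z\cap X_i$. By (6),
$$u_{12}(Z)\le(1+\theta)(1+8\theta)q(Z)\le(1+10\theta)q(Z),$$
$$\ell_{12}(Z)\ge\frac{1-8\theta}{1+\theta}\,q(Z)\ge(1-9\theta)q(Z).$$
If $X$ is a leaf, the same bounds hold for $u_X(Z)$ and $\ell_X(Z)$. By Lemma 2, every $j\in W$ with $I'_j=Z$ is then counted, and contributes at least $(1-9\theta)q(Z)$.

For the random dissection of Lemma 3, the expected value of the solution is thus at least $(1-10\theta)(1-9\theta)(1-17\theta)\Pi$. The dynamic program maximizes over all these solutions, which gives the last lemma.

**Lemma 5.** *$F^*\ge(1-36\theta)\Pi$.*

Inequality (2) and Lemmas 4 and 5 yield $R(p)\ge(1-41\theta)\Pi\ge\Pi/(1+\varepsilon)$. This is the guarantee in our main result.

**Theorem 2.** *For every instance of the highway problem and every $\varepsilon\in(0,1]$, a price vector with revenue at least $\Pi/(1+\varepsilon)$ can be computed deterministically in time*
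$$O(m)+2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}\,n\log^{O(1)}n .$$
*All hidden constants are absolute.*

It remains to verify the computation time. Merging segments and writing the output take $O(m+n\log n)$ time for the original $m$. After merging, every segment lies on $(r\Lambda)^{O(1)}$ routes. So in time $n(r\Lambda)^{O(1)}$ we can compute the routes, the blocks, the list of routes through each segment, and the sorted valuations on each route.

Consider a block $B$ of rank $d$. It has at most $(2D_d+2)^r$ parts, and at most $(2D_d+2)^{3r}$ splits. A trace of a cell $X$ of $B$, other than $X$ itself, comes from a route with an endpoint interior to $B$. That route has rank at most $d$, so each chain has at most $D_d+1$ members. A staircase is specified by $g_0,g_1,g_2$ and by the starting positions and values of at most $K+1$ steps. Hence $X$ has at most
$$|\Gamma|^{12}\big((D_d+1)(r^2+3)\big)^{4(K+1)}$$
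profiles.

For one split and three profiles, testing consistency and evaluating the recursion take $(r\Lambda)^{O(1)}$ time, including table look-ups. As $D_d=(rd)^{O(1)}$ and $r\le K$, all work for $B$ takes $(rd)^{O(K)}\Lambda^{O(1)}$ time. The exponent of $\Lambda$ here is an absolute constant.

On each level, a block of rank $d\ge2$ has an endpoint of a route of rank $d$ in its interior. There are thus at most $4nk_d^2/2^d$ such blocks. The same bound holds for $d=1$ because $m\le2n$. Summing over the $\Lambda+r$ levels and over all ranks gives
$$n\,\Lambda^{O(1)}\sum_{d\ge1}\frac{(rd)^{O(K)}}{2^d}\;\le\;n\,\Lambda^{O(1)}(rK)^{O(K)},$$
where we used $d^{\,t}2^{-d/2}\le(2t)^t$ for $t\ge1$. Since $K=O(r\log r)$ and $\Lambda=O(\log(nr))$, this is the claimed bound. The bit lengths of all numbers are polynomial in $r$, $\log n$ and the bit length of the valuations. This completes the proof of Theorem 2.

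**Corollary 1.** *The highway problem has a polynomial time $(1+(\log\log n)^2/\log n)$-approximation. Under Gap-ETH it has no polynomial time $(1+o(1/\log n))$-approximation, even on the instances of Theorem 1.*

*Proof.* The first claim follows by substitution in Theorem 2. For the second, replace each customer in the proof of Theorem 1 by $2^{\lceil\beta s\rceil}$ copies, where $\beta>0$ is a constant. This scales all revenues equally and makes $\log n\ge\beta s$. For large $s$, an error $o(1/\log n)$ is below $1/(2cN)$. We could then distinguish satisfiable from $\gamma$-far formulas in time $2^{O(\beta s)}$, with $\beta$ arbitrarily small. $\square$

## 4 General Bundle Pricing

In the bundle pricing problem, the sets $I_j$ are arbitrary non-empty subsets of the items. The ratio $1+\ln\alpha+\varepsilon$ of [15] remains valid there, and for $\alpha$ near 1 its error is about $\alpha-1$. It is shown in [15] that exact optimization is strongly NP-hard under conditions 1–3. The digraph of Section 2 shows that even an error of order $\alpha-1$ is unavoidable.

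**Theorem 3.** *There is a constant $c>0$ such that, for every fixed $\eta\in(0,1]$, approximating the bundle pricing problem within $1+c\eta$ is NP-hard. This holds even if all bundles have size two and conditions 1–3 of Theorem 1 are satisfied.*

*Proof.* For some $\gamma\in(0,1]$, it is NP-hard to approximate minimum vertex cover in cubic graphs within $1+\gamma$ [1]. Take a cubic graph with $N$ vertices. Its vertex cover number satisfies $\tau\ge N/2$, and its digraph has $4N$ arcs. Let $C=\lceil32/(\gamma\eta)\rceil$.

For every node $i$, create items $a_i,b_i$ and $C$ customers for $\{a_i,b_i\}$ with valuation $C+1$. For every arc $(i,k)$, create one customer for $\{a_i,b_k\}$ with valuation $C$. Then $\alpha=1+1/C\le1+\eta$. Conditions 2 and 3 hold because all bundles have the same size and equal bundles have equal valuations. The total valuation is $V=2NC(C+3)\le4NC^2$.

With the heights from (A) for a minimum cover, price $a_i$ at $h(i)$ and $b_k$ at $C+1-h(k)$. As in Section 2, this shows $V-\Pi\le C\tau+8N$.

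Conversely, given prices $p$, apply (B) with $x_i=p_{a_i}$ and $y_k=p_{b_k}-C-1$. Each cheap node and each lost arc adds at least $C$ to $V-R(p)$. So we find a vertex cover of size at most $(V-R(p))/C$. If $p$ is a $(1+\gamma/(16C))$-approximation, this size is at most
$$\tau+\frac{8N}{C}+\frac{\gamma N}{4}\le\tau+\frac{\gamma N}{2}\le(1+\gamma)\tau .$$
Since $C\le33/(\gamma\eta)$, we may take $c=\gamma^2/528$. $\square$

## 5 Conclusions

The highway problem can be approximated to any fixed accuracy in near-linear time, and under Gap-ETH the exponent in $1/\varepsilon$ cannot be improved by more than a factor of order $\log^2(2/\varepsilon)$. We have not tried to reduce the constants or the power of $\log n$, which are far too large for practical use. It remains open whether time $2^{O(1/\varepsilon)}(n+m)^{O(1)}$ is achievable, and whether similar bounds hold for limited capacities.

## References

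1. P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.
2. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.
3. M.-F. Balcan and A. Blum. Approximation algorithms and online mechanisms for item pricing. In *Proceedings of EC*, 2006.
4. P. Briest and P. Krysta. Single-minded unlimited supply pricing on sparse instances. In *Proceedings of SODA*, 2006.
5. G. Ding and B. Oporowski. Some results on tree decomposition of graphs. *Journal of Graph Theory*, 20(4), 1995.
6. I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.
7. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC report TR16-128, 2016.
8. Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. arXiv:1907.12634, 2019.
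9. K. Elbassioni, R. Raman, S. Ray, and R. Sitters. On the complexity of the highway problem. *Theoretical Computer Science*, 460, 2012.
10. K. Elbassioni, R. Sitters, and Y. Zhang. A quasi-PTAS for profit-maximizing pricing on line graphs. In *Proceedings of ESA*, 2007.
11. W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4), 1981.
12. I. Gamzu and D. Segev. A sublogarithmic approximation for highway and tollbooth pricing. In *Proceedings of ICALP*, 2010.
13. F. Grandoni and T. Rothvoß. Pricing on paths: A PTAS for the highway problem. *SIAM Journal on Computing*, 45(2), 2016. Preliminary version in SODA 2011.
14. F. Grandoni and A. Wiese. Packing cars into narrow roads: PTASs for limited supply highway. In *Proceedings of ESA*, 2019.
15. A. Grigoriev, J. van Loon, and M. Uetz. On the complexity of the highway pricing problem. METEOR Research Memorandum RM/08/030, 2008. Also in *Lecture Notes in Computer Science* 5901, 2010.
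16. V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry. On profit-maximizing envy-free pricing. In *Proceedings of SODA*, 2005.
17. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.
18. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.
19. R. Khandekar, T. Kimbrel, K. Makarychev, and M. Sviridenko. On hardness of pricing items for single-minded bidders. In *Proceedings of APPROX*, 2009.
20. P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*, 2017.
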